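# Optimal Approximation Guarantees for Clustering with Maximum Information Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper studies the problem of merging the $n$ values of a random variable $X$ into $k$ clusters, so that the cluster index carries as much mutual information as possible about a label $Y$ with $d$ values. For $k=2$ this is the choice of the best split of a nominal attribute in a decision tree. The problem is solvable exactly for binary labels. For general labels, existing approximation algorithms control the entropy that remains or the information that is lost, and may gain no information at all. The approximability of the gain is determined here for every fixed $k\geq2$. A deterministic polynomial-time method is shown to achieve the ratio $\mathcal O(\log\min\{n,d\})$ on every joint distribution. Conversely, every constant ratio is NP-hard, the ratio $\log^{1-\varepsilon}(nd)$ is impossible unless NP has quasi-polynomial algorithms, and the ratio $o(\log(nd))$ is impossible under the Gap Exponential Time Hypothesis. The same upper and lower bounds hold for the Gini gain and for the variance explained by $k$-means.

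## 1 Introduction

Information theoretic clustering (ITC) compresses a discrete variable $X$ into a cluster index $T$ while preserving what $X$ says about a label $Y$. The quality of a clustering is its *information gain* $I(T;Y)$. A decision tree maximizes this quantity when it splits an attribute such as a postal code [1, 2]. It is also the objective when words are grouped by topic [3, 4], and when a receiver quantizes the output of a channel [5].

With two labels, an optimal clustering is found by sorting and dynamic programming [1, 5]. With many labels, the problem is NP-hard even for two clusters [6]. Approximation algorithms have therefore been developed for the impurity $H(Y\mid T)$ and for the loss $I(X;Y)-I(T;Y)$. These objectives have the same optimal solutions as the gain, but their guarantees do not transfer to it. For example, if $k=2$ and $H(Y)$ is at least two bits, then placing everything in one cluster is a $2$-approximation for the impurity, and its gain is zero.

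**Table 1.** Polynomial-time guarantees for ITC, with $n$ items, $d$ labels and $k$ clusters.

| Work | Objective | Setting | Ratio | Hardness |
|---|---|---|---|---|
| [1, 5] | all three | $d=2$ | exact | – |
| [6] | impurity | $k=2$ | $\mathcal O(1)$ | exact solution |
| [7, 8] | impurity | any $k$ | $\mathcal O(\log^2\min\{k,d\})$ | some constant |
| [9] | loss | uniform $X$ | $\mathcal O(\log n)$ | – |
| Elementary (Section 4.3) | gain | fixed $k$ | $\mathcal O(\min\{n,d\})$ | – |
| This paper | gain | fixed $k$ | $\mathcal O(\log\min\{n,d\})$ | $o(\log(nd))$ under Gap-ETH |

This leaves two questions. Can an efficient method secure a substantial fraction of the optimal gain when both alphabets are large? If so, what is the best possible fraction? Theorems 1 and 2 answer both.

**Contributions.**

1) We give a deterministic method, Localize–Relax–Threshold (LRT), with ratio $\mathcal O(\log\min\{n,d\})$ for every fixed $k$. Probabilities are not required to be bounded away from zero.

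2) We prove a matching lower bound under the Gap Exponential Time Hypothesis (Gap-ETH), and NP-hardness of every constant ratio. Both hold already for $k=2$ and uniform $X$.

3) We transfer both bounds to the Gini gain and to explained variance.

4) We show that recursive splitting achieves the ratio $\mathcal O\big(\frac{k}{\log k}\log\min\{n,d\}\big)$ for arbitrary $k$.

**Literature review.** Three lines of work are closest to ours.

*Optimal splits and quantizers.* Optimal clusters are separated by hyperplanes [2, 10], which gives exact algorithms exponential in $d$. The work [11] proposes a principal component heuristic. The work [12] gives a fast $(1-1/e)$-approximation for the gain with binary labels. The work [13] bounds the fraction of $I(X;Y)$ that the best quantizer retains. *To our knowledge, neither a polylogarithmic ratio nor a super-constant lower bound was known for the gain with general labels.*

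*Minimization objectives* are studied in [6, 7, 8, 9], with the results listed in Table 1.

*Quadratic programs with a ratio objective* are studied in [14]. For positive semidefinite matrices, that work obtains a polylogarithmic ratio by rounding an eigenvector. Its super-constant lower bounds, for general matrices, rest on hypotheses such as the hardness of random $k$-AND. Rounding to a level set at a logarithmic cost also appears in [15]. Our method combines such rounding with the relaxation of Nesterov [16] and the algorithm of Alon and Naor [17].

**Paper organization.** Section 2 states the problem, Section 3 the method and Section 4 the guarantees. Section 5 concludes. Proofs are in the Appendix.

**Notation.** Logarithms are natural unless a base is shown, and $[n]=\{1,\dots,n\}$. The indicator of a set $S$ is $\mathbb I_S$. The Euclidean norm is $\|\cdot\|$, and $\|f\|_q^2=\sum_yq_yf_y^2$ for nonnegative weights $q$. An expectation over a finite set is with respect to the uniform distribution.

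## 2 Problem formulation and preliminaries

Item $i\in[n]$ has weight $w_i=\mathbb P(X=i)$ and label distribution $p_i=\mathbb P(Y=\cdot\mid X=i)$ on $[d]$. The law of $Y$ is $q=\sum_iw_ip_i$.

**Assumption 1.** All probabilities are rational and given in binary, all $w_i$ and $q_y$ are positive, and $n,d\geq2$.

For $S\subseteq[n]$, let $w(S)=\sum_{i\in S}w_i$ and $p_S=\sum_{i\in S}w_ip_i/w(S)$. With $\phi(r)=r\log r-r+1\geq 0$, define
$$\Phi(S)=w(S)\,\mathrm{KL}(p_S\|q)=w(S)\sum_yq_y\,\phi\big(p_S(y)/q_y\big),$$
and set $\Phi(\emptyset)=0$. The gain of a partition $S_1,\dots,S_k$ is $I(T;Y)=\sum_j\Phi(S_j)$. Let $\mathrm{OPT}_k$ be the largest gain with at most $k$ clusters, and let $\Phi^\star=\max_S\Phi(S)$. For $k\ge2$,
$$\Phi^\star\leq\mathrm{OPT}_k\leq k\Phi^\star.\tag{1}$$
An algorithm has *ratio* $\rho$ if its gain is always at least $\mathrm{OPT}_k/\rho$. All algorithms in this paper are deterministic.

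**Assumption 2 (Gap-ETH [18, 19]).** There are $\varepsilon_0,c>0$ such that no algorithm running in time $\mathcal O(2^{cm})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\varepsilon_0m$ clauses.

**Remark 1.** Assumption 2 is used only in part 3) of Theorem 2.

## 3 The LRT method

The method works with the covariance
$$B(s,f)=\mathrm{Cov}(s_X,f_Y)=\sum_{i,y}w_i\big(p_i(y)-q_y\big)s_if_y,\qquad s\in\mathbb R^n,\ f\in\mathbb R^d.$$

**Definition 1.** For $U\subseteq[n]$ and $\alpha,b>0$, the program $\mathcal P(U,\alpha,b)$ maximizes $B(s,f)$ subject to
$$s_i=0\ \ (i\notin U),\qquad\|s\|_\infty\le1,\qquad\|s\|_w^2\le\alpha,\qquad\|f\|_\infty\le1,\qquad\|f\|_q^2\le b.$$

**Lemma 1.** For an absolute constant $c_0>0$, a feasible point of $\mathcal P(U,\alpha,b)$ with at least $c_0$ times the optimal value can be computed in polynomial time.

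Let $\delta_i=\mathrm{KL}(p_i\|q)$, and let $L$ be a sufficiently large polynomial in the input length.

> **Algorithm 1: LRT**
>
> 1. **Localize.** For all $j,l\in[n]$, add $U=\{i:w_i\le w_j,\ \delta_i\ge\delta_l\}$ to a list.
> 2. **Relax.** For each such $U$ and all $\alpha,b\in\{1,2^{-1},\dots,2^{-L}\}$, apply Lemma 1 to $\mathcal P(U,\alpha,b)$, obtaining a point $(s,g)$.
> 3. **Threshold.** For each such $s$, add all sets $\{i:s_i>\theta\}$ and $\{i:-s_i>\theta\}$, $\theta\in[0,1]$, to the list.
> 4. Return the listed set $\widehat S$ with the largest $\Phi$, together with its complement.

**Remark 2.** The list has polynomial size. By Pinsker's inequality, nonzero values of $\delta_i$ and $\Phi(S)$ are at least $2^{-L}$. The analysis tolerates constant relative errors in them, so polynomially many bits of precision suffice.

## 4 Theoretical guarantees

### 4.1 Main results

**Theorem 1.** Let Assumption 1 hold and let $\Phi^\star>0$. LRT runs in polynomial time and, for an absolute constant $C$,
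$$\Phi(\widehat S)\ge\frac{\Phi^\star}{C\log M},\qquad M=\min\{n,\ d,\ 1/\Phi^\star\}.$$
In particular, it has ratio $\mathcal O(\log\min\{n,d\})$ for every fixed $k\ge2$.

*Proof outline.* One listed set $U$ contains the relevant part of an optimal set and is heavier by a factor of at most $\mathrm{poly}(M)$. If labels with very large likelihood ratios carry the gain, $U$ itself is a good solution. Otherwise, a clipped likelihood ratio gives a good feasible point of $\mathcal P$. Clipping and thresholding could each cost a factor $\log M$. We clip at height about $\log M$, which leaves enough slack in the norm of the test function to pay for the thresholding.

**Theorem 2.** Fix $k\ge2$ and $\varepsilon>0$. Even for uniform $X$, no polynomial-time algorithm for the information gain has

1) a constant ratio, unless $\mathrm P=\mathrm{NP}$;

2) ratio $\log^{1-\varepsilon}(nd)$, unless NP has quasi-polynomial-time algorithms;

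3) ratio $o(\log(nd))$, if Assumption 2 holds.

*Proof outline.* Take a distribution on $t$-tuples of locally satisfied constraints of a PCP. Each constraint can be viewed through its edge, or through one colored endpoint. Switching views one coordinate at a time gives a chain of densities. A satisfying assignment makes all of them flat at the same height. If the instance is far from satisfiable, each switch spreads the density out, so the whole chain has only $\mathcal O(1)$ mass near any one height. We build vectors whose best split measures this mass, which gives a gap of $\Omega(t)$.

**Remark 3.** By Theorem 1, the ratio is constant whenever the optimal gain is bounded away from zero. The hard instances necessarily have small gain.

**Remark 4.** The coordinate-by-coordinate argument is in the style of Csiszár and Körner [20]. Unordered tuples are used to control instance size in birthday repetition [19]. Logarithmic hardness arising from many scales appears in [21], for a different problem.

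### 4.2 Guarantees for the Gini gain and explained variance

Let $v_1,\dots,v_n\in\mathbb R^{d'}$ satisfy $\sum_iw_iv_i=0$, and put
$$\Gamma(S)=\frac{\big\|\sum_{i\in S}w_iv_i\big\|^2}{w(S)}.$$
The *explained variance* of a partition is $\sum_j\Gamma(S_j)$. It equals the total variance minus the $k$-means cost. The *Gini gain* is the special case $v_i=p_i-q$.

**Lemma 2.** Let $\eta>0$ satisfy $\eta\|v_i\|_\infty\le1$ for all $i$, and define distributions on $2d'$ labels by $p_i(z,\pm)=(1\pm\eta v_i(z))/(2d')$. Then, for every $S$,
$$\frac{\eta^2}{2d'}\Gamma(S)\le\Phi(S)\le\frac{\eta^2}{d'}\Gamma(S).$$
The Gini gain of any partition is $\eta^2/(2d'^2)$ times its explained variance.

Lemma 2 carries the ratio $\mathcal O(\log\min\{n,d\})$ over to both criteria, with $d=2d'$. We prove Theorem 2 for explained variance first, so it holds for both criteria as well.

### 4.3 Comparison with elementary methods

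Convexity gives $\Phi(S)\le\sum_{i\in S}\Phi(\{i\})$, so splitting off the best single item has ratio $\mathcal O(n)$ for fixed $k$. Also, $I(T;Y)\le\sum_yI(T;\mathbb I_{\{Y=y\}})$, so solving the $d$ one-versus-rest problems exactly has ratio $d$. Theorem 1 improves both ratios exponentially.

### 4.4 Many clusters

When $k$ grows, we apply LRT recursively. In each of $\lfloor\log_2k\rfloor$ rounds, every current cluster is split using the conditional distribution on that cluster.

**Theorem 3.** Under Assumption 1, recursive LRT returns at most $k$ clusters in polynomial time and has ratio $\mathcal O\big(\frac k{\log k}\log\min\{n,d\}\big)$.

## 5 Conclusion

For every fixed number of clusters, the best polynomial-time ratio for the information gain is of order $\log\min\{n,d\}$ under Gap-ETH, and it is unbounded unless $\mathrm P=\mathrm{NP}$. The same holds for the Gini gain and for explained variance. Our results do not determine the optimal dependence on $k$ when $k$ grows with the input.

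---

## Appendix A: Outline

Appendix B proves the results stated in the main text. Appendix C proves Lemma 5, the inequality behind the lower bound.

## Appendix B: Main results

### B.1 Proof of Theorem 1

*Proof of Lemma 1.* We use two known facts about a real matrix $A$. By Grothendieck's inequality, the maximum of $\sum A_{iy}\langle x_i,x'_y\rangle$ over unit vectors is at most an absolute constant times the maximum of $\sum A_{iy}\epsilon_i\epsilon'_y$ over signs. By [17], signs within an absolute constant of the latter maximum can be found deterministically in polynomial time.

Following [16], replace $s_i,f_y$ by vectors $\mathbf s_i,\mathbf f_y$, products by inner products, and absolute values by norms. Solve this semidefinite relaxation, and apply both facts to
$$A_{iy}=w_i(p_i(y)-q_y)\|\mathbf s_i\|\|\mathbf f_y\|.$$
The point $s_i=\epsilon_i\|\mathbf s_i\|$, $f_y=\epsilon'_y\|\mathbf f_y\|$ is feasible and attains a constant fraction of the relaxed value. ∎

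**Lemma 3.** For all $S\subseteq[n]$, $h\in\mathbb R^d$ and $f\in[-1,1]^d$,
$$\sum_{i\in S}w_i\langle p_i,h\rangle\le\Phi(S)+w(S)\langle q,e^h-1\rangle,\tag{2}$$
$$B(\mathbb I_S,f)\le\Phi(S)+w(S)\|f\|_q^2,\tag{3}$$
$$|B(\mathbb I_S,f)|\le2\Phi(S)+2\|f\|_q\sqrt{\Phi(S)w(S)}.\tag{4}$$

*Proof.* Apply the Fenchel inequality $rx\le\phi(r)+e^x-1$ with $r=p_S(y)/q_y$ and $x=h_y$, and sum with weights $w(S)q_y$. This gives (2). Since $e^x-1-x\le x^2$ on $[-1,1]$, (3) follows.

Applying (3) to $\pm\lambda f$ gives $|B(\mathbb I_S,f)|\le\Phi(S)/\lambda+\lambda w(S)\|f\|_q^2$ for $\lambda\in(0,1]$. Take $\lambda=1$ if $\Phi(S)\ge w(S)\|f\|_q^2$, and take the infimum over $\lambda$ otherwise. This gives (4). ∎

*Proof of Theorem 1.* Let $S^\star$ attain $\Phi^\star$, and put $a=w(S^\star)$ and $r_y=p_{S^\star}(y)/q_y$. As $r_y\le1/a$, we have $\Phi^\star\le a\log(1/a)\le\min\{\sqrt a,1/e\}$. In particular, $M\ge2$. Set
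$$\Lambda=\lceil4\log M\rceil+8,\qquad\tau=\frac{\Phi^\star}{24a\Lambda},\qquad U=\{i:w_i\le a,\ \delta_i\ge\tau\}.$$
Every item of $S_0=S^\star\setminus U$ has $\delta_i<\tau$. By convexity,
$$\Phi(S_0)\le a\tau=\Phi^\star/(24\Lambda).\tag{5}$$
Thus $U$ is nonempty, and it is one of the sets listed in step 1.

We next bound $w(U)$. Each $i\in U$ has a label $y$ with $q_y\phi(p_i(y)/q_y)\ge\tau/d$. Group the items by this label and by the sign of $p_i(y)-q_y$. Some group has weight at least $w(U)/(2d)$. Its mean satisfies the same inequality, because $\phi$ is monotone on each side of $1$. Hence $\Phi^\star\ge w(U)\tau/(2d^2)$, that is, $w(U)\le48d^2\Lambda a$.

We also have $w(U)\le na$ and $w(U)\le1\le a/(\Phi^\star)^2$. Since $e^{\Lambda/2}\ge\max\{48M^2,\Lambda\}$,
$$w(U)\le48M^2\Lambda a\le e^\Lambda a.\tag{6}$$

Let $A=\{y:r_y>e^{3\Lambda}\}$, and recall that $\Phi^\star=a\sum_yq_y\phi(r_y)$.

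*Case 1: the labels in $A$ contribute at least $\Phi^\star/2$.* Put $h_y=\frac12\log r_y$ on $A$ and $h_y=0$ elsewhere. Let $J(S)=\sum_{i\in S}w_i\langle p_i,h\rangle$ and $J^\star=J(S^\star)$. Since $\phi(r)\le r\log r$ for $r\ge1$, we have $J^\star\ge\Phi^\star/4$. Since $h\ge1$ on $A$,
$$a\langle q,e^h-1\rangle\le a\sum_{y\in A}q_y\sqrt{r_y}\le e^{-3\Lambda/2}J^\star.$$
By (2) and (5), $J(S_0)\le J^\star/2$. As $h\ge0$, it follows that $J(U)\ge J^\star/2$. Now (2) and (6) give
$$\Phi(U)\ge J^\star/2-e^{-\Lambda/2}J^\star\ge\Phi^\star/16.$$

*Case 2: the labels outside $A$ contribute at least $\Phi^\star/2$.* Put
$$f_y=\min\Big\{1,\frac{r_y-1}\Lambda\Big\},\qquad\beta=B(\mathbb I_{S^\star},f)=a\sum_yq_y(r_y-1)f_y.$$
All terms of this sum are nonnegative. The bounds $\phi(r)\le(r-1)^2$ and $\phi(r)\le(r-1)\log r$ give $\phi(r_y)\le3\Lambda(r_y-1)f_y$ for $y\notin A$. Moreover, $f_y^2\le(r_y-1)f_y/\Lambda$ for all $y$. Therefore
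$$\beta\ge\frac{\Phi^\star}{6\Lambda},\qquad a\|f\|_q^2\le\frac\beta\Lambda.\tag{7}$$
By (3), (5) and (7), $B(\mathbb I_{S_0},f)\le\beta/2$, so $B(\mathbb I_{S^\star\cap U},f)\ge\beta/2$.

The numbers $a$ and $\|f\|_q^2$ are rationals in $(0,1]$ of polynomial bit length. Step 2 therefore tries some $\alpha\in[a,2a]$ and $b\in[\|f\|_q^2,2\|f\|_q^2]$. For these values $(\mathbb I_{S^\star\cap U},f)$ is feasible, so the computed point satisfies $B(s,g)\ge c_0\beta/2$.

Let $S_\theta^\pm=\{i:\pm s_i>\theta\}\subseteq U$. Then
$$s=\int_0^1\big(\mathbb I_{S_\theta^+}-\mathbb I_{S_\theta^-}\big)\,d\theta,\qquad\int_0^1\theta\,w(S_\theta^\pm)\,d\theta\le\frac{\|s\|_w^2}2\le a.$$
Using (6) for $\theta\le e^{-\Lambda/2}$ and Cauchy–Schwarz on the remaining range,
$$\int_0^1\sqrt{w(S_\theta^\pm)}\,d\theta\le\sqrt a+\Big(a\int_{e^{-\Lambda/2}}^1\frac{d\theta}\theta\Big)^{1/2}\le2\sqrt{a\Lambda}.$$
Write $\widehat\Phi=\Phi(\widehat S)$. Integrating (4) over the level sets and using $ab\Lambda\le2\beta$, we get
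$$c_0\beta/2\le4\widehat\Phi+8\sqrt{\widehat\Phi\,ab\Lambda}\le4\widehat\Phi+8\sqrt{2\widehat\Phi\beta}.$$
Hence $\widehat\Phi=\Omega(\beta)=\Omega(\Phi^\star/\Lambda)$. The claim for fixed $k$ follows from (1). ∎

### B.2 Proof of Lemma 2

The vectors are centered, so $q$ is uniform. Let $x=\eta\sum_{i\in S}w_iv_i/w(S)\in[-1,1]^{d'}$. Then $\|p_S-q\|^2=\|x\|^2/(2d'^2)$ and
$$\mathrm{KL}(p_S\|q)=\frac1{d'}\sum_z\sum_{l\ge1}\frac{x_z^{2l}}{2l(2l-1)}\in\Big[\frac{\|x\|^2}{2d'},\frac{\|x\|^2}{d'}\Big].$$
Multiply by $w(S)$ and use $w(S)\|x\|^2=\eta^2\Gamma(S)$. ∎

### B.3 Proof of Theorem 2

A *constraint graph* has a set $V$ of $N$ vertices, a set $\Sigma$ of colors, and a multiset $E$ of $DN$ edges $e=(e_1,e_2)$, each with a relation $R_e\subseteq\Sigma^2$. Every vertex occurs $D$ times as $e_1$ and $D$ times as $e_2$. For $\gamma\in(0,1]$, the graph is *$\gamma$-sound* if every coloring violates at least a $\gamma$ fraction of the relations and
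$$\mathbb E_e\big(g(e_1)-g(e_2)\big)^2\ge\gamma\,\mathrm{Var}_v\,g(v)\quad\text{for all }g:V\to\mathbb R.\tag{8}$$

The next statement is the preprocessing lemma of [22], applied to the clause–variable graph, with edges listed in both directions.

**Lemma 4 ([22]).** For every $\varepsilon_0>0$ there are constants $D,|\Sigma|,\gamma$ and a polynomial-time map from 3-CNF formulas with $m$ clauses to constraint graphs with $N=\Theta(m)$. Satisfiable formulas give satisfiable graphs. Formulas in which every assignment violates at least $\varepsilon_0m$ clauses give $\gamma$-sound graphs.

From here on, constants may depend on $D$, $|\Sigma|$ and $\gamma$.

Let $Z=\{(e,c_1,c_2):e\in E,\ (c_1,c_2)\in R_e\}$. The *edge view* of an element of $Z$ is $e$. Its *vertex view* is $(e_\iota,c_\iota)$, where $\iota\in\{1,2\}$ is uniformly random. Let $\psi(x)=x/(1+x)$.

**Lemma 5.** Let the graph be $\gamma$-sound, and let $\pi$ be any finite nonnegative measure on $Z$. Let $F(e)$ be $|E|$ times the mass of the edge view $e$, and let $H(v,c)$ be $N$ times the mass of the vertex view $(v,c)$. Then, for a constant $C_1$,
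$$\mathbb E_e\,\psi(F(e))^2\le C_1\Big(\mathbb E_v\sum_c\psi(H(v,c))-\mathbb E_e\,\psi(F(e))\Big).$$

Fix $1\le t\le N$. For $0\le j\le t$, the *$j$-th view* of $z\in Z^t$ consists of independent vertex views of the first $j$ coordinates and the edge views of the others. It lies in $\Omega_j=(V\times\Sigma)^j\times E^{t-j}$. Give each point of $\Omega_j$ the reference mass $\mu_j=N^{-j}|E|^{-(t-j)}$. For a measure $\pi$ on $Z^t$, let $f_j(\omega)$ be the mass of the $j$-th view $\omega$, divided by $\mu_j$.

**Lemma 6.** If the graph is $\gamma$-sound, every finite nonnegative measure $\pi$ on $Z^t$ satisfies
$$\sum_{j=0}^{t-1}\mu_j\sum_{\omega\in\Omega_j}\psi(f_j(\omega))^2\le C_1\,\pi(Z^t).$$

*Proof.* Put $\Psi_j=\mu_j\sum_\omega\psi(f_j(\omega))$. Fix $j<t$ and let $\mu'=|E|\mu_j=N\mu_{j+1}$. Views $j$ and $j+1$ treat all coordinates other than $j+1$ in the same way. Fix an outcome $\omega'$ on those coordinates, and define a measure on $Z$ by
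$$\pi'(x)=\frac1{\mu'}\sum_{z:\,z_{j+1}=x}\pi(z)\,\mathbb P(\omega'\mid z).$$
For $\pi'$, the functions in Lemma 5 are $F=f_j(\omega',\cdot)$ and $H=f_{j+1}(\omega',\cdot)$. Multiplying that lemma by $\mu'$ and summing over $\omega'$ gives
$$\mu_j\sum_\omega\psi(f_j(\omega))^2\le C_1(\Psi_{j+1}-\Psi_j).$$
The right side telescopes. Finally, $\Psi_0\ge0$, and $\Psi_t\le\pi(Z^t)$ because $\psi(x)\le x$. ∎

**The instance.** To keep the size small, we forget the order of the coordinates. Let $\mathcal Z$ be the set of multisets of $t$ elements of $Z$. Let $\mathcal R_j$ be the set of orbits of $\Omega_j$ under permutations of the first $j$ coordinates and of the last $t-j$ coordinates. Each of these sets has at most
$$Q=\binom{KN+t}{t},\qquad K=D|\Sigma|^2+|\Sigma|+D,$$
elements. Note that $Q\ge\max\{N,2^t\}$.

For $O\in\mathcal R_j$ and $\zeta\in\mathcal Z$, let $P_j(O\mid\zeta)$ be the probability that the $j$-th view of a uniformly random ordering of $\zeta$ lies in $O$. Choose $\lambda_{j,O}(\zeta)$, equal to zero or an integer power of two, with
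$$\frac{P_j(O\mid\zeta)}{\mu_j|O|}\le\lambda_{j,O}(\zeta)^2\le\frac{4P_j(O\mid\zeta)}{\mu_j|O|}.$$
By [23], one can construct a multiset $\mathcal F\subseteq\{\pm1\}^{\mathcal Z}$ of size $\mathcal O(Q^2)$ whose coordinates are unbiased and 4-wise independent. We close it under negation, which preserves these properties.

For every $0\le j<t$, $O\in\mathcal R_j$ and $\sigma\in\mathcal F$, create $\lfloor2Q\mu_j|O|\rfloor$ items with the vector
$$v(\zeta)=\sigma_\zeta\,\lambda_{j,O}(\zeta),\qquad\zeta\in\mathcal Z.$$
Every item has weight $1/(2Q|\mathcal F|)$. We leave the weights unnormalized, since normalizing multiplies all values of $\Gamma$ by one known factor. The vectors are centered, and the items of orbit $O$ have total weight between $\mu_j|O|-1/(2Q)$ and $\mu_j|O|$.

We have $\mu_j|\Omega_j|=|\Sigma|^j\le Q^{\mathcal O(1)}$, and each $P_j(O\mid\zeta)$ is computed by enumerating at most $3^t$ choices. The instance therefore has size $Q^{\mathcal O(1)}$ and is built in time $Q^{\mathcal O(1)}$.

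**Lemma 7.** If the graph is satisfiable, then $\max_S\Gamma(S)\ge t/100$. If it is $\gamma$-sound, then $\max_S\Gamma(S)\le768C_1$.

*Proof.* Given a unit vector $u\in\mathbb R^{\mathcal Z}$, let $\pi$ be the probability measure on $Z^t$ that draws $\zeta$ with probability $u_\zeta^2$ and orders it uniformly at random. By symmetry, $f_j$ is constant on each orbit, with value
$$f_j(O)=\sum_\zeta u_\zeta^2\,\frac{P_j(O\mid\zeta)}{\mu_j|O|}.$$
For fixed $j,O$ and uniform $\sigma$, the variable $\xi=\langle v,u\rangle$ is symmetric. By 4-wise independence,
$$f_j(O)\le\mathbb E\xi^2\le4f_j(O),\qquad\mathbb E\xi^4\le3(\mathbb E\xi^2)^2.\tag{9}$$

Suppose a coloring $\chi$ satisfies the graph. Choose $u$ so that $\pi$ is the law of $t$ independent triples $(e,\chi(e_1),\chi(e_2))$ with $e$ uniform. For each $j$, we then have $f_j=1$ on orbits of total reference mass $1$. The items of these orbits weigh at least $1/2$.

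On each such orbit, (9), symmetry and the Paley–Zygmund inequality give $\mathbb P(\xi\ge1/2)\ge3/32$. The set $S=\{i:\langle v_i,u\rangle\ge1/2\}$ thus has $w(S)\ge3t/64$. Hence $\Gamma(S)\ge w(S)/4\ge t/100$.

Now suppose the graph is $\gamma$-sound, and let $u$ be any unit vector. By (9), Markov's inequality and $\psi(x)\ge\min\{1,x\}/2$, for every $\theta>0$,
$$\mathbb P(|\xi|>\theta)\le\min\Big\{1,\frac{48f_j(O)^2}{\theta^4}\Big\}\le192\,\psi\Big(\frac{f_j(O)}{\theta^2}\Big)^2.$$
Sum over $j$ and $O$, and apply Lemma 6 to the measure $\pi/\theta^2$. The items with $|\langle v_i,u\rangle|>\theta$ then have total weight at most $192C_1/\theta^2$. So, for every $S$,
$$\sum_{i\in S}w_i\langle v_i,u\rangle\le\int_0^\infty\min\Big\{w(S),\frac{192C_1}{\theta^2}\Big\}\,d\theta=2\sqrt{192C_1w(S)}.$$
Maximizing over $u$ gives $\Gamma(S)\le768C_1$. ∎

*Proof of Theorem 2.* By Lemmas 2, 4 and 7 and by (1), which also holds for $\Gamma$, the optimal values in the two cases differ by a factor $\Omega(t/k)$, for each of the three criteria. The weights are uniform, and $\log(nd)=\mathcal O(\log Q)$. A polynomial-time algorithm with a ratio below this gap decides the gap version of 3-SAT in time $Q^{\mathcal O(1)}$. That problem is NP-hard for some $\varepsilon_0>0$ [24].

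1) Take $t$ to be a large constant. Then $Q=N^{\mathcal O(1)}$, and the gap exceeds any given constant.

2) Take $t=\lceil\log^{1/\varepsilon}N\rceil$, where we may assume $\varepsilon<1$. Then $\log Q=\mathcal O(\log^{1+1/\varepsilon}N)$, so the time is quasi-polynomial. Also, $\log^{1-\varepsilon}(nd)=\mathcal O(\log^{1/\varepsilon-\varepsilon}N)=o(t)$.

3) Take $\varepsilon_0$ from Assumption 2 and $t=\lceil\delta N\rceil$. Then $\log Q=\mathcal O(\delta\log(1/\delta)N)$. For a small enough constant $\delta>0$, the total time is $\mathcal O(2^{cm})$. A ratio $o(\log(nd))=o(N)$ is eventually below the gap $\Omega(\delta N/k)$, which contradicts Assumption 2. ∎

### B.4 Proof of Theorem 3

Let $T^\star$ be an optimal $k$-clustering. Let $T$ and $T'$ be the cluster indices before and after one round. Put $\eta=1/(Ck\log\min\{n,d\})$, with $C\ge2$ as in Theorem 1. Applying Theorem 1 and (1) inside each cluster of $T$, and then the chain rule, gives
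$$I(T';Y)-I(T;Y)=I(T';Y\mid T)\ge\eta\,I(T^\star;Y\mid T)\ge\eta\big(\mathrm{OPT}_k-I(T;Y)\big).$$
After $h=\lfloor\log_2k\rfloor$ rounds, the gain is at least $(1-(1-\eta)^h)\mathrm{OPT}_k$. Since $h\eta\le1$, this is at least $h\eta\,\mathrm{OPT}_k/2$. ∎

## Appendix C: Proof of Lemma 5

Let $G(v)=\sum_cH(v,c)$. This is the average of $F(e)$ over the $2D$ pairs $(e,\iota)$ with $e_\iota=v$. Put $g(v)=\psi(G(v))$ and $\bar g=\mathbb E_vg(v)$. If $\bar g=0$, then $\pi=0$ and there is nothing to prove. The expression in parentheses in the lemma equals $\Delta_1+\Delta_2$, where
$$\Delta_1=\mathbb E_v\,g(v)-\mathbb E_e\,\psi(F(e)),\qquad\Delta_2=\mathbb E_v\Big[\sum_c\psi(H(v,c))-\psi(G(v))\Big].$$

*The term $\Delta_1$ controls unevenness across edges.* For $x,y\ge0$,
$$\psi(y)+\psi'(y)(x-y)-\psi(x)=\frac{(x-y)^2}{(1+x)(1+y)^2}\ge\big(\psi(x)-\psi(y)\big)^2.$$
Take $x=F(e)$ and $y=G(e_\iota)$, and average over $(e,\iota)$. The linear term vanishes, so
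$$\mathbb E_{e,\iota}\big(\psi(F(e))-g(e_\iota)\big)^2\le\Delta_1.$$
It follows that $\mathbb E_e(g(e_1)-g(e_2))^2\le4\Delta_1$, and (8) gives $\mathrm{Var}\,g\le4\Delta_1/\gamma$. Therefore
$$\mathbb E_e\big(\psi(F(e))-\bar g\big)^2\le2\Delta_1+8\Delta_1/\gamma\le10\Delta_1/\gamma.\tag{10}$$
Call an edge *light* if $\psi(F(e))<\bar g/2$. By (10), the fraction of light edges is at most $40\Delta_1/(\gamma\bar g^2)$.

*The term $\Delta_2$ controls disagreement at vertices.* Since $1+x+y\le(1+x)(1+y)$,
$$\psi(x+y)\le\psi(x)+\psi(y)-\psi(x)\psi(y).\tag{11}$$
Let $\kappa=1/(4D|\Sigma|^2)$, and call a color $c$ *popular* at $v$ if $\psi(H(v,c))\ge\kappa\bar g$. By (11), the bracket defining $\Delta_2$ is always nonnegative, and it is at least $\kappa^2\bar g^2$ at a vertex with two popular colors. The fraction of such vertices is thus at most $\Delta_2/(\kappa^2\bar g^2)$.

*Decoding a coloring.* Give each vertex a popular color if it has one, and an arbitrary color otherwise. Let $e$ be an edge that is not light. Some pair $(c_1,c_2)\in R_e$ has $\pi(e,c_1,c_2)\ge F(e)/(DN|\Sigma|^2)$. Consequently,
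$$H(e_\iota,c_\iota)\ge\frac{F(e)}{2D|\Sigma|^2}=2\kappa F(e),\qquad\iota=1,2.$$
The function $\psi$ is increasing and concave with $\psi(0)=0$, so $\psi(H(e_\iota,c_\iota))\ge2\kappa\,\psi(F(e))\ge\kappa\bar g$. Both colors are therefore popular, and $e$ is satisfied unless one of its endpoints has two popular colors.

Every coloring violates at least a $\gamma$ fraction of the edges. Hence
$$\gamma\le\frac{40\Delta_1}{\gamma\bar g^2}+\frac{2\Delta_2}{\kappa^2\bar g^2}.$$
Combining this bound on $\bar g^2$ with (10),
$$\mathbb E_e\,\psi(F(e))^2\le2\bar g^2+\frac{20\Delta_1}\gamma\le\frac{100}{\gamma^2}\Delta_1+\frac4{\gamma\kappa^2}\Delta_2.$$
The lemma follows with $C_1=100/(\gamma\kappa)^2$. ∎
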